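# Learning a Hidden Matching: The Lower Bound by Completing a Square

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown matching on $n>2$ vertices is to be identified by queries, each of which reveals whether a set of vertices contains an edge. Alon, Beigel, Kasif, Rudich and Sudakov proved that every deterministic nonadaptive algorithm for this task makes at least $\frac{49}{153}\binom n2$ queries. We give a short, self-contained proof of the same bound. It keeps their weights and their averaging step, and replaces their iteration by one extremal choice and their optimization by the completion of a square.

## 1 Introduction

Shotgun sequencing leaves a genome in fragments separated by gaps. To order the fragments, one prepares a primer for each fragment end and tests the primers in pools. A pool reacts when it contains the two primers that face each other across a gap. Each primer has at most one partner, so the reacting pairs form a matching, which one would like to recover from few tests carried out in parallel.

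Formally, let $V=\{1,\dots,n\}$. A *query* is a set $F\subseteq V$. Its answer says whether some edge of the hidden matching, which need not be perfect, lies inside $F$. A family $\mathcal F$ of queries *solves the matching problem* on $V$ if no two distinct matchings on $V$ give the same answers to all of its members. The family of all $\binom n2$ pairs does so. The main theorem of [2] says that larger queries save only a constant factor.

**Theorem 1.1 (Alon, Beigel, Kasif, Rudich and Sudakov [2])** *If $n>2$ and $\mathcal F$ solves the matching problem on $n$ vertices, then*
$$|\mathcal F|\ \ge\ \frac{49}{153}\binom n2 .$$

We prove the theorem in Sections 3 and 4, using no outside results. The proof turns on the identity
$$(2m+3)^2=8\binom{m+2}{2}+1, \tag{1}$$
which also explains the constant:
$$\frac{49}{153}=\frac1{25}\left(8+\frac1{153}\right),\qquad 153=\binom{18}{2}. \tag{2}$$

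## 2 Related Work

Grebinski and Kucherov [6] used queries of this kind to find a hidden Hamilton cycle, and Beigel, Alon, Apaydin, Fortnow and Kasif [3] gave a randomized adaptive algorithm for matchings. Besides Theorem 1.1, the paper [2] constructs a family of $(\frac12+o(1))\binom n2$ queries that solves the matching problem. Alon and Asodi [1] studied the nonadaptive problem for stars and cliques; see [4] for a survey. We know of no proof of Theorem 1.1 other than the one in [2], and of no improvement of its constant.

Our argument is a simplification of that proof and takes several ideas from it: comparing two matchings that differ in one edge, sharing a unit of weight among the pairs in each query, and averaging over the pairs in a smallest set.

The difference is in the main lemma. In [2] a matching is built one edge at a time. To show that each step is possible, the expected change in weight is expanded, and a coefficient in the expansion is maximized over the possible intersection sizes. This leaves two rational functions, of degrees two and three, to be minimized over the integers. Here the averaged inequality is rewritten as an upper bound on a weighted sum of squares, and there is no function to optimize. By (1), a single term of the sum gives the constant $8/25=0.32$ quoted in the abstract of [2]. A crude estimate of the other terms gives $49/153$.

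Counting the intersections with one fixed set and then using the nonnegativity of a square is a classical device, which goes back to Fisher's inequality for block designs [5].

## 3 Stable families

In this section families are finite, and they may have repeated or empty members. As in [2], the *weight* of a finite set $A$ is
$$w(A)=\frac1{\binom{|A|+2}{2}},$$
and the weight $w(\mathcal A)$ of a family is the sum of the weights of its members.

For distinct points $p,q$, form $\mathcal A(p,q)$ by discarding the members of $\mathcal A$ that contain both points and deleting $p$ and $q$ from the rest. Call $\mathcal A$ *stable* if $w(\mathcal A(p,q))\ge w(\mathcal A)$ whenever $p$ and $q$ lie in a common member of $\mathcal A$.

**Lemma 3.1** *Every nonempty stable family $\mathcal A$ has weight at least $49/153$.*

**Proof:** Put $W=w(\mathcal A)$, let $S$ be a smallest member of $\mathcal A$, and put $m=|S|$. If $m\le1$ then $W\ge w(S)\ge 1/3$, so assume $m\ge2$.

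Deleting one point from a member $A$ multiplies its weight by $1+2/|A|\le 1+2/m$. For distinct $p,q\in S$, stability therefore gives
$$\sum_{|A\cap\{p,q\}|=2}w(A)\ \le\ \frac2m\sum_{|A\cap\{p,q\}|=1}w(A).$$
Add these inequalities over all pairs in $S$. A member $A$ with $|A\cap S|=k$ occurs $\binom k2$ times on the left and $k(m-k)$ times on the right. With $y_A=(1+4/m)k$, completing the square gives
$$\binom k2-\frac2m\,k(m-k)\ =\ \frac{m}{8(m+4)}\Big((2y_A-5)^2-25\Big).$$
Hence
$$25\,W\ \ge\ \sum_{A\in\mathcal A}w(A)\,(2y_A-5)^2. \tag{3}$$

Since $y_S=m+4$, identity (1) shows that the term of $S$ in (3) equals $8+w(S)$. In particular $W>8/25$. If $m\le16$, then $w(S)\ge1/153$, and the lemma follows from (2).

If $m\ge17$, put $t=1-16/m\ge1/17$. Every member satisfies $|2y_A-5|\ge t$, because $y_A\le2+8/m$ when $|A\cap S|\le 2$, and $y_A>3$ otherwise. The members other than $S$ have total weight at least $8/25-1/153>1/4$, so they contribute at least $t^2/4\ge t/68$ to (3). Also $m+1\le\frac{17}{16}m$ and $m+2\le\frac{18}{16}m$, so $w(S)\ge(1-t)^2/153$. Altogether,
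$$25\,W\ \ge\ 8+\frac{1-2t}{153}+\frac t{68}\ \ge\ 8+\frac1{153},$$
and (2) again finishes the proof. □

## 4 The proof of the main result

**Proof of Theorem 1.1:** Fix a pair $e\subseteq V$. For a matching $M$ on $V\setminus e$, let $V(M)$ be the set of vertices it covers. Let $\mathcal A_M$ be the family with one member
$$F\setminus\big(e\cup V(M)\big)$$
for each $F\in\mathcal F$ that contains $e$ and contains no edge of $M$. These are exactly the queries that distinguish $M$ from $M\cup\{e\}$, so $\mathcal A_M$ is nonempty for every $M$.

Choose $M$ to minimize $w(\mathcal A_M)$. If distinct points $p,q$ lie in a member of $\mathcal A_M$, then $M\cup\{pq\}$ is also a matching on $V\setminus e$, and $\mathcal A_{M\cup\{pq\}}=\mathcal A_M(p,q)$. Thus $\mathcal A_M$ is stable. Comparing $M$ with the empty matching and applying Lemma 3.1, we get
$$\sum_{F\in\mathcal F:\ e\subseteq F}\frac1{\binom{|F|}2}\ =\ w(\mathcal A_\emptyset)\ \ge\ w(\mathcal A_M)\ \ge\ \frac{49}{153}.$$

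Now sum over all $\binom n2$ pairs $e$. Each query with at least two vertices contributes exactly $1$ to the left side, and the other queries contribute nothing. Therefore $|\mathcal F|\ge\frac{49}{153}\binom n2$. □

Only matchings that differ in one edge were compared. So, as with the proof in [2], the bound also holds for families that merely determine the number of edges of the hidden matching.

## 5 Open Problems

- Does Lemma 3.1 hold with $1/3$ in place of $49/153$? No larger constant is possible, since a family consisting of a single one-point set is stable and has weight $1/3$.
- The question in [2] about the best asymptotic constant in Theorem 1.1 is not settled here. That constant lies between $49/153$ and $1/2$.
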